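# Identification of Mixed-Phase FIR Systems, up to Gain, from Fixed Binary Input and Output Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what can be learned about an FIR system of known order when its input and output are each seen through one comparator with a fixed threshold, and the input distribution is unknown. We assume that the finite windows of the input are dense, as holds almost surely for stationary ergodic inputs with full support. We also assume that the output threshold is offset from the steady-state response to the input threshold. The gain is then unidentifiable, and what else can be identified depends on the zeros of the system. If there are zeros on both sides of the unit circle, we give a scheme that converges to the normalized impulse response for every noise sequence bounded by an explicit fraction of the offset. Without noise, a second scheme does the same for almost every system with a non-real zero. In contrast, the systems in an explicit open set, all with real zeros, cannot be distinguished even without noise when their offsets have the same sign. The schemes use only which bit patterns have occurred, and not their frequencies.

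## I. Introduction

Many signals are recorded only through a switch, such as a level alarm or a thermostat. The threshold is set once, the switch receives no feedback, and the distribution of the underlying signal is rarely known. In this paper we study whether two such records, taken at the input and at the output, determine the FIR system between them.

When the input is known, much is understood about identification from a binary output. Designed inputs are treated in [1], [2]. The recent work [3] allows a fixed threshold and unknown nonstationary noise, with i.i.d. inputs that are observed exactly.

When the input is also binary, the known consistent schemes rely on distributional knowledge or on more capable quantizers. The method of [4] counts bit patterns, and needs the noise distribution and a power ratio. Static gains are identified for Gaussian signals in [5] and for symmetric distributions in [6]. The closest work is that of Leong, Weyer and Nair [7], who treat FIR systems with i.i.d. inputs. Their first two schemes use adjustable thresholds and Gaussian signals. Their other two allow general distributions, but the quantizers must compute with the unquantized samples. Randomly dithered thresholds also remove the need for Gaussianity, in covariance estimation [8] and in regression [9]. Set-membership methods [10], [11] compute models and parameter bounds from a finite quantized record. We know of no earlier result that gives exact identification from two fixed comparators without a model of the input distribution.

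There is reason to expect none, since the amplitudes behind the bits are unknown and may have any dependence over time. However, linearity makes some joint patterns of input and output bits impossible, whatever the amplitudes. We show that these patterns can determine the system up to its gain.

Throughout, the order is known, the input has dense windows, and the thresholds have a nonzero offset (Assumptions 1 and 2). The contributions are as follows.

- Every system with zeros both inside and outside the unit circle is identified up to a positive gain. The noise may be any sequence below an explicit bound, and the estimator need not know its level (Theorem II.2).
- Without noise, one scheme identifies almost every system up to a positive gain, apart from those whose zeros are all real and on one side of the unit circle (Theorem III.1).
- This exception cannot be dropped. Systems with negative real zeros, $b_1>b_2>0$ and offsets of the same sign are indistinguishable (Theorem III.2).

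These results concern identifiability and consistency. We claim no convergence rate or efficient implementation, and unlike [7] we do not allow unbounded noise.

Section II describes the model and treats bounded noise. Section III treats the noise-free case. The longer proofs are in the Appendix.

## II. Systems With Zeros on Both Sides of the Unit Circle

### A. Data Generating System and Model

The data are generated by
$$y_t=b_1u_{t-1}+\dots+b_Nu_{t-N}+w_t,\qquad N\ge2.$$
The estimator receives $\alpha_t=\operatorname{sgn}(u_t-c_u)$ for $t\ge1$ and $\beta_t=\operatorname{sgn}(y_t-c_y)$ for $t>N$. The thresholds $c_u,c_y$ are constant. Put $d=N-1$ and
$$B(z)=b_1+b_2z+\dots+b_Nz^d,\qquad \kappa=c_y-c_uB(1).$$
We call $\kappa$ the *offset*. With $v_t=u_t-c_u$ and $X_t(b,v)=\sum_nb_nv_{t-n}$, we have
$$y_t-c_y=X_t(b,v)-\kappa+w_t. \tag{1}$$

*Assumption 1:* $N$ is known, $b_1b_N\ne0$, and $\kappa\ne0$.

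*Assumption 2:* For every $n$, the windows $(u_{t+1},\dots,u_{t+n})$, $t\ge0$, are dense in $\mathbb R^n$.

*Assumption 3:* $|w_t|\le\varepsilon|\kappa|$ for all $t$, where $0\le\varepsilon<1$. No sample equals its threshold.

Assumption 2 holds almost surely for any stationary ergodic input whose finite-dimensional distributions have full support. To see this, apply the ergodic theorem to boxes with rational corners. For such inputs our convergence theorems give strong consistency. No independence or moments are required, and the noise may depend on the input.

**Remark II.1.** The gain cannot be identified. For $a$ near 1, the offset $\kappa_a$ of $ab$ has the sign of $\kappa$. By (1), the system $ab$ with centred input $\kappa_av_t/(a\kappa)$ and noise $\kappa_aw_t/\kappa$ produces the same bits. We therefore estimate $b/\|b\|$.

### B. Forbidden Patterns

A *model* is a triple $(b',\kappa',\varepsilon')$ with $\|b'\|=1$, $b_1'b_N'\neq0$, $\kappa'\in\{-1,1\}$ and $0\le\varepsilon'<1$. It is *unfalsified at time $T$* if some $v'\in\mathbb R^T$ satisfies
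$$\alpha_tv'_t>0\quad(1\le t\le T),\qquad \beta_t\big(X_t(b',v')-\kappa'\big)>-\varepsilon'\quad(N<t\le T). \tag{2}$$
This is a linear feasibility problem. The *true model* $(b/\|b\|,\operatorname{sgn}\kappa,\varepsilon)$ is always unfalsified, with $v'=\|b\|v/|\kappa|$.

For a real Laurent polynomial $Q=\sum q_iz^i$, let $\|Q\|_1=\sum|q_i|$. Write $Q\preceq Q'$ if $q_iq'_i>0$ whenever $q_i\ne0$. If $QB=\sum p_jz^j$, then
$$\sum_iq_iX_{t-i}(b,v)=\sum_jp_jv_{t-1-j}. \tag{3}$$
The following lemma is the only place where the convergence proofs use the input.

**Lemma II.1.** *Under Assumptions 1–3, for every $n$ there is a time $T_n$ with the following property. Let $(b',\kappa',\varepsilon')$ be unfalsified at a time $T\ge T_n$. Let $Q'\ne0$ be supported in $[-n,n]$, with $\kappa'Q'(1)\ge\varepsilon'\|Q'\|_1$. Then there is $Q\ne0$ such that*
$$Q\preceq Q',\qquad QB\preceq Q'B',\qquad (\operatorname{sgn}\kappa)\,Q(1)\ge-\varepsilon\|Q\|_1 .$$

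*Proof.* A *pattern* is a pair $(\sigma,\rho)$ of sequences in $\{-1,0,1\}$ supported in $[-n,n+d]$. It *occurs at $t$* if $\beta_{t-i}=\sigma_i$ whenever $\sigma_i\neq0$, and $\alpha_{t-1-j}=-\rho_j$ whenever $\rho_j\ne0$. There are finitely many patterns. Choose $T_n$ so that every pattern that ever occurs does so within the first $T_n$ samples.

Let $\sigma$ and $\rho$ be the coefficient signs of $Q'$ and $Q'B'$. If this pattern occurred within the first $T$ samples, then (2) and (3) would give
$$-\varepsilon'\|Q'\|_1<\sum_iq'_iX_{t-i}(b',v')-\kappa'Q'(1)\le-\kappa'Q'(1),$$
contrary to the hypothesis. Hence it never occurs.

Now fix $t$, and consider the following inequalities in a free variable $v$:
$$\sigma_i\big(X_{t-i}(b,v)-\kappa\big)>\varepsilon|\kappa|\quad(\sigma_i\ne0),\qquad -\rho_jv_{t-1-j}>0\quad(\rho_j\neq0).$$
Their solution set is open. If it were nonempty, some input window would lie in it, and by (1) the pattern would occur whatever the noise. So it is empty.

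Fact 1 of Appendix A gives multipliers $\nu_i,\nu'_j\ge0$, not all zero. Put $Q=\sum\nu_i\sigma_iz^i$ and $P=\sum\nu'_j\rho_jz^j$. By (3), the two conclusions of Fact 1 read $P=QB$ and $\kappa Q(1)+\varepsilon|\kappa|\|Q\|_1\ge0$. Since $Q$ and $P$ are not both zero, $Q\ne0$. ∎

### C. Identification Scheme for Bounded Noise

Let $r_-$ and $r_+$ be the smallest and largest moduli of the zeros of $B$, and define
$$\tau(b)=\min\Big\{\frac{1-r_-}{1+r_-},\ \frac{r_+-1}{r_++1}\Big\}.$$
We call $b$ *mixed-phase* if $r_-<1<r_+$, or equivalently if $\tau(b)>0$.

*Assumption 4:* $b$ is mixed-phase and $\varepsilon<\tau(b)$.

We first explain the idea informally. A short pattern can certify that one input sample is at least a certain multiple of another, up to terms of order $\kappa$. The multiple depends on $b$, and such patterns can be chained.

Take two chains that meet at one sample, with one bounding it from below and the other from above. Whether the combined pattern is possible depends on which of two long products is larger. Noise changes the constants in this comparison, but not the exponential growth rates. The data thus determine the logarithms of all the multiples, up to a common factor. An additive relation between the multiples then forces that factor to be one.

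The estimator need not construct these chains. It only selects an unfalsified model that is not close to degenerate.

> **Algorithm 1**
> - Define the margin of a model as $\min\{|b'_1|,\,|b'_N|,\,\tau(b')-\varepsilon'\}$.
> - At time $T$, choose an unfalsified model $(\hat b_T,\hat\kappa_T,\hat\varepsilon_T)$ whose margin is at least half the supremum over all unfalsified models. If no such model has positive margin, choose arbitrarily.

**Theorem II.2.** *Under Algorithm 1 and Assumptions 1–4, $\hat b_T\to b/\|b\|$ as $T\to\infty$.*

*Proof.* See Appendix B. ∎

There is no exceptional set of mixed-phase systems. Multiple zeros, further zeros on the unit circle and vanishing interior coefficients are all allowed. The algorithm does not use $\varepsilon$, $c_u$ or $c_y$.

**Remark II.2.** Some limit on the noise is needed. If $\varepsilon'>1$ were allowed, a small $v'$ would solve (2) for every $b'$ and every record. The tolerance $\tau(b)$ approaches 1 as $r_-\to0$ and $r_+\to\infty$.

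### D. Example

The system $b=(1,3,1)$ has zeros $(-3\pm\sqrt5)/2$, so $\tau(b)=1/\sqrt5$. With $c_u=0$ and $c_y=1$, the ratios $1:3:1$ are recovered exactly in the limit under any noise with $|w_t|\le0.44$. A larger noise bound is covered by a proportionally larger $c_y$.

## III. Noise-Free Systems

In this section Assumption 3 holds with $\varepsilon=0$, and Assumption 4 is dropped.

### A. Identification Scheme for Systems With a Non-Real Zero

When all zeros lie on one side of the unit circle, the comparison above is in general unavailable. A non-real zero $\zeta$ provides other information. Consider multiples of $B$ that consist of two short blocks of coefficients, a distance $m$ apart. Their signs oscillate in $m$ with frequency $\arg\zeta$, and the phases of these oscillations encode the other zeros.

Call $b$ *regular* if

- all $b_n$ are nonzero;
- the zeros of $B$ are simple and lie off the unit circle; and
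- distinct zeros have equal modulus only if they are conjugate.

The regular vectors form an open set. For a non-real zero $\zeta$, define the following products over zeros $z_i$ of $B$:
$$E(z)=\prod_{|z_i|<|\zeta|}(1-z/z_i),\qquad A(z)=\prod_{|z_i|>|\zeta|}(1-z/z_i). \tag{4}$$

*Assumption 5:* $b$ is regular, and at least one of the following holds.

(a) $b$ is mixed-phase.

(b) $B$ has a zero $\zeta$ such that $(\arg\zeta)/\pi$ is irrational and all coefficients of $E$ and $A$, up to their degrees, are nonzero.

Assumption 5 holds for Lebesgue-almost every $b$ that is mixed-phase or has a non-real zero. Indeed, where the zeros are simple, they and $b_N$ are smooth local coordinates. In these coordinates each condition fails only on a null set.

> **Algorithm 2**
> - Consider only models with $\varepsilon'=0$. Define the margin as the distance from $b'$ to the set of non-regular vectors.
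> - At time $T$, choose an unfalsified model $(\hat b_T,\hat\kappa_T,0)$ whose margin is at least half the supremum over all such models.

**Theorem III.1.** *Under Algorithm 2, Assumptions 1–3 with $\varepsilon=0$, and Assumption 5, $\hat b_T\to b/\|b\|$ as $T\to\infty$.*

*Proof.* See Appendix C. ∎

### B. Systems That Cannot Be Identified

Let $\mathcal P$ be the set of $b\in\mathbb R^N$ such that $b_1>b_2>0$ and $B$ has $d$ negative real zeros, counted with multiplicity. Its members with simple zeros form a nonempty open set.

**Theorem III.2.** *Let $b,\tilde b\in\mathcal P$ have nonzero offsets of the same sign. Then there are inputs $u,\tilde u$ such that $b$ driven by $u$ and $\tilde b$ driven by $\tilde u$ both satisfy Assumptions 1–3 with no noise, and produce the same infinite record of bits.*

*Proof.* See Appendix D. ∎

Thus no scheme can be consistent under Assumptions 1–3 for two such systems, unless they are proportional. The inputs constructed in the proof are not i.i.d.

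### C. Examples

Take $c_u=0$ and $c_y=1$. The system $b=(0.2,-0.2,0.6)$ simulated in [7] has zeros $(1\pm i\sqrt{11})/6$, both inside the unit circle. Their argument $\theta$ satisfies $2\cos2\theta=-5/3$. This is not an algebraic integer, so $\theta/\pi$ is irrational. Theorem III.1 therefore applies to its noise-free version.

The systems $(1,0.3,0.01)$ and $(1,0.75,0.125)$ lie in $\mathcal P$ and are indistinguishable. The first is obtained from the identifiable system $(1,3,1)$ by multiplying both zeros by ten.

## IV. Conclusion

We have shown that two fixed comparators can determine an FIR system up to its gain without a model of the input distribution. Whether they do so depends on the zeros, as summarized in Table I.

**Table I.** Summary of results, under Assumptions 1–3.

| Zeros of $B$ | Noise | Identification of $b/\lVert b\rVert$ |
|---|---|---|
| On both sides of the unit circle | $\varepsilon<\tau(b)$ | Every such system (Algorithm 1) |
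| At least one non-real | None | Almost every such system (Algorithm 2) |
| All negative, with $b_1>b_2>0$ | None | Impossible |

We have not classified the remaining systems with real zeros on one side of the unit circle. It is also open whether Theorem III.1 extends to bounded noise, and whether independence of the input would make the systems in $\mathcal P$ identifiable.

## Appendix

### A. Statement of Standard Results

**Fact 1** (Carver's theorem [12, Sec. 7.8]). The componentwise strict system $Mx>c$ has no solution if and only if there is a vector $\nu\ge0$, $\nu\ne0$, with $\nu^{\mathsf T}M=0$ and $\nu^{\mathsf T}c\ge0$.

**Fact 2** ([13, Sec. 3.5]). Let $M,\tilde M$ be real matrices of equal size, whose corresponding minors of all orders have equal signs in $\{-1,0,1\}$. Then the subspaces $\{(x,Mx)\}$ and $\{(x,\tilde Mx)\}$ have the same set of sign vectors.

**Fact 3** (Lindström–Gessel–Viennot [14]). Let $\prod_{l=1}^d(1+f_lz)=\sum_je_jz^j$, and let $s_1<\dots<s_k$ and $t_1<\dots<t_k$ be integers. Consider paths with $d$ stages, which at stage $l$ either stay, with weight 1, or rise by one, with weight $f_l$. Then $\det(e_{t_i-s_j})$ is the total weight of the families of $k$ non-meeting paths in which path $i$ goes from $s_i$ to $t_i$.

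### B. Proof of Theorem II.2

We construct a family of test polynomials and apply Lemma II.1 to them. We then show that only multiples of $b$ pass all the tests. Step 3 below adapts the classical idea of measuring by comparing long concatenations [15]. Step 4 is in the spirit of Tutte's theory of regular matroids [16].

**Test polynomials.** Write $B=b_1(1-\sum_{j=1}^da_jz^j)$, and put $a_j=0$ for $j>d$. An increasing integer path $t_0<\dots<t_k$ has weight $\prod_i a_{t_i-t_{i-1}}$. Below, $D$, $F$ and $G$ denote finite sets of nonnegative integers that contain 0.

For $t\in D$, let $\omega_t$ be the total weight of the paths from 0 to $t$ inside $D$, with $\omega_0=1$. Define
$$L_D=b_1^{-1}\sum_{t\in D}\omega_tz^t,\qquad \omega(D)=\omega_{\max D},\qquad \mu(D)=a_d\,\omega(D).$$
Splitting off the last step of a path shows that $L_DB$ has constant coefficient 1 and zero coefficients on $D\setminus\{0\}$. These conditions form a triangular system, so they characterize $L_D$ among polynomials supported in $D$.

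Let $D\circ G=D\cup(\max D+d+G)$. A path of nonzero weight can enter the second part only by the step from $\max D$ to $\max D+d$. Hence
$$L_{D\circ G}=L_D+\mu(D)z^{\max D+d}L_G,\qquad \mu(D\circ G)=\mu(D)\mu(G). \tag{5}$$

A star marks quantities formed from the reversed polynomial $B^*(z)=z^dB(1/z)$. A prime marks those formed from $B'$. The *test polynomial* of $(D,G)$ is
$$Q(z)=L_D(z)-z^{-d}L^*_G(1/z).$$
It satisfies $QB=(L_DB)(z)-(L_G^*B^*)(1/z)$. Therefore
$$Q\text{ is supported in }D\cup(-d-G),\ \text{ and }QB\text{ has zero coefficients on }D\cup(-G). \tag{6}$$
Conversely, (6) determines $Q$ up to a scalar. Indeed, the two parts must be multiples of $L_D$ and $-z^{-d}L_G^*(1/z)$, and the condition at exponent 0 equates the two scalars.

**Lemma B.1.** *Under Assumptions 1–3, let the model $(b',\kappa',\varepsilon')$ be the limit, along a sequence $T\to\infty$, of models $(\hat b_T,\hat\kappa_T,\hat\varepsilon_T)$ unfalsified at $T$. Then $\kappa'=\operatorname{sgn}\kappa$ and $b_nb'_n\ge0$ for all $n$. Moreover, the test polynomials $Q,Q'$ of any pair $(D,G)$ satisfy*
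$$|Q'(1)|>\varepsilon'\|Q'\|_1\ \Longrightarrow\ q_iq_i'\ge0\text{ for all }i,\ \text{ and }\ Q(1)\operatorname{sgn}Q'(1)\ge-\varepsilon\|Q\|_1. \tag{7}$$

*Proof.* Apply Lemma II.1 to the constant polynomial $\hat\kappa_T$. For large $T$ it gives $B\preceq\hat B_T$ and $\hat\kappa_T\operatorname{sgn}\kappa\ge-\varepsilon>-1$. This proves the first two claims.

For (7), put $\iota=\kappa'\operatorname{sgn}Q'(1)$. The test polynomial $\hat Q_T$ of $\hat B_T$ tends to $Q'$, so Lemma II.1 applies to $\iota\hat Q_T$ for large $T$. The polynomial it supplies satisfies (6), and so equals $c\,\iota Q$ with $c\neq0$. The constant coefficients of $Q$ and $\hat Q_T$ are $1/b_1$ and $1/\hat b_{T,1}$. These have the same sign, so $c>0$. Both conclusions follow. ∎

Reversal replaces a test polynomial by $-z^{-d}Q(1/z)$. Hence (7) also holds for $B^*$ and $B'^*$.

Let $I_n=\{0,\dots,n-1\}$ and $H_n=L_{I_n}$. This is the sum of the first $n$ terms of the Taylor series of $1/B$.

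**Lemma B.2.** *Suppose $r_-<1$ and $0<\varepsilon_1<(1-r_-)/(1+r_-)$, and put $\ell=-\log r_-$. Then $\log\|H_n\|_1=n\ell+O(\log n)$. Moreover, every large $n$ is within $O(\log n)$ of an index $m$ with $|H_m(1)|>\varepsilon_1\|H_m\|_1$.*

*Proof.* Partial fractions give $\|H_n\|_1=O(n^dr_-^{-n})$. For the lower bound, write $H_nB=1+z^nY$ with $Y$ a polynomial, and evaluate at a zero of modulus $r_-$. This gives $1\le r_-^n\|H_n\|_1\|B\|_1$.

Suppose the asserted inequality fails at both $m$ and $m+1$. Then
$$\|H_{m+1}\|_1-\|H_m\|_1=|H_{m+1}(1)-H_m(1)|\le\varepsilon_1\big(\|H_{m+1}\|_1+\|H_m\|_1\big).$$
So the norm grows by a factor of at most $(1+\varepsilon_1)/(1-\varepsilon_1)<e^\ell$. By the first claim, failure throughout $[n,n+k]$ with $k\le n$ forces $k=O(\log n)$. ∎

The true model has positive margin. The estimates of Algorithm 1 therefore stay in a compact set of models, and every limit point $(b',\kappa',\varepsilon')$ has $\varepsilon'<\tau(b')$. By Lemma B.1, $b_1b_1'>0$ and $b_Nb_N'>0$. It suffices to show that $b'$ is proportional to $b$.

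Apply Lemma B.2 to $B$ and $B^*$ with $\varepsilon_1\in(\varepsilon,\tau(b))$, and to $B'$ and $B'^*$ with $\varepsilon_1\in(\varepsilon',\tau(b'))$. Call the resulting indices $m$ *good* for the polynomial concerned. The four rates $\ell,\ell^*,\ell',\ell'^*$ are positive.

**Step 1: signs.** Fix $D$, and take $G=I_n$ with $n$ large and good for $B'^*$. Then the hypothesis of (7) holds. The coefficient at $\max D$ gives
$$\omega(D)\omega'(D)\ge0. \tag{8}$$
Since $a_da_d'>0$, we also have $\mu(D)\mu'(D)\ge0$.

**Step 2: a negative multiplier.** If $a_d<0$, then $F=\{0\}$ has $\mu(F)<0$. If $a_d>0$ and some $a_j<0$, then $F=\{0,j\}$ has $\mu(F)<0$.

Otherwise, all nonzero coefficients among $b_2,\dots,b_N$ have the same sign. Some interior coefficient $b_n$ is nonzero, because the zeros of $b_1+b_Nz^d$ lie on one circle. Thus $a^*_{N-n}=-b_n/b_N<0$. After reversing both polynomials if necessary, we may fix $F$ with $\mu(F)<0$.

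**Step 3: magnitudes.** Fix $D$ and $\xi_1,\xi_2>0$. Let $h\in\{1,2\}$ and $n_i=\xi_in+O(\log n)$, and consider the pair
$$\big(F^{\circ h}\circ D^{\circ n}\circ I_{n_1},\ I_{n_2}\big).$$
By (5), its test polynomial is
$$Q=\mu(F)^h\mu(D)^nz^tH_{n_1}(z)-z^{-d}H^*_{n_2}(1/z)+M(z), \tag{9}$$
where $t$ is an integer and $\|M\|_1=O(n\max\{1,|\mu(D)|\}^n)$. Call the first two terms the *right end* and the *left end*. Put
$$\Lambda=\log|\mu(D)|+\xi_1\ell-\xi_2\ell^*,$$
with $\Lambda=-\infty$ if $\mu(F)\mu(D)=0$. Define $\Lambda'$ in the same way.

By Lemma B.2, if $\Lambda>0$ then the right end is exponentially larger in norm than the other two terms. If $\Lambda<0$, the same holds for the left end. Suppose that the length $n_i$ of the dominant end is good. Then for large $n$ we have $|Q(1)|>\varepsilon\|Q\|_1$, and $Q(1)$ has the sign of that end at $z=1$. The same statements hold for $Q'$ with $\varepsilon'$.

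Suppose $\Lambda>0>\Lambda'$. Choose $n_1$ good for $B$ and $n_2$ good for $B'^*$. Changing $h$ reverses the sign of $Q(1)$, but not that of $Q'(1)$. One value of $h$ then violates (7), so this case is impossible.

Taking $D=\{0\}$ and $\xi_1$ large makes $\Lambda>0$, and so shows that $\mu'(F)\ne0$. By Step 1, $\mu'(F)<0$. The same argument, with $n_1$ good for $B'$ and $n_2$ good for $B^*$, now excludes $\Lambda<0<\Lambda'$.

Thus $\Lambda$ and $\Lambda'$ never have strictly opposite signs. Take $D=\{0\}$ and let $(\xi_1,\xi_2)$ tend to infinity along rays. This gives $(\ell',\ell'^*)=s(\ell,\ell^*)$ for some $s>0$.

For general $D$, it follows that $\log|\mu(D)|+x$ and $\log|\mu'(D)|+sx$ do not have strictly opposite signs for any real $x$. Hence $|\mu'(D)|=|\mu(D)|^s$, including when either side is zero. Write $[x]^s=\operatorname{sgn}(x)|x|^s$. Since $\omega(D)=\mu(D)/\mu(\{0\})$, (8) yields
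$$\omega'(D)=[\omega(D)]^s\quad\text{for every }D. \tag{10}$$

**Step 4: the exponent is one.** Suppose $s\ne1$, and fix an integer $k\geq1$. A *rule* labels each of $1,\dots,k-1$ as *visit*, *avoid* or *free*. Its value $W$ is the total weight of the paths from 0 to $k$ that obey it. Cutting at the points labelled *visit* writes $W$ as a product of numbers $\omega(D)$. So $W'=[W]^s$ by (10).

Three rules that differ only at one point satisfy
$$W_{\rm free}=W_{\rm visit}+W_{\rm avoid},$$
and so do their primed values. If all three values were nonzero, we would obtain $(p+q)^s=p^s+q^s$ for some $p,q>0$, which is false. Hence either all three vanish, or exactly two are nonzero and these have equal modulus.

It follows that all nonzero values of rules have the same modulus. To see this, take two rules with nonzero values and consider the point 1. Each rule admits two labels there that preserve $|W|$. There are only three labels, so some label works for both rules, and we assign it to both. Repeating this at $2,\dots,k-1$ makes the rules identical without changing either modulus.

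Now let $k=nd$. The rule that visits the multiples of $d$ and avoids all other points has value $a_d^n\ne0$. The rule that visits the multiples of $n$ and leaves all other points free has value $\omega(I_{n+1})^d$. Therefore
$$|\omega(I_{n+1})|\le|a_d|^{n/d}\quad\text{for all }n\ge1.$$
But $\omega(I_{n+1})/b_1$ is the coefficient of $z^n$ in $1/B$, whose radius of convergence is $r_-$. Hence $r_-\ge|b_1/b_N|^{1/d}$. The right side is the geometric mean of the moduli of the zeros, so this contradicts $r_-<r_+$.

Thus $s=1$. Taking $D=\{0,j\}$ in (10) gives $a_j'=a_j$ for all $j$, so $b'=b/\|b\|$. ∎

### C. Proof of Theorem III.1

The margins are bounded away from zero, so every limit point $b'$ of the estimates is regular. We work along a subsequence on which the models converge to $(b',\kappa',0)$. Lemma B.1 gives $\kappa'=\operatorname{sgn}\kappa$, $b_nb_n'>0$ for all $n$, and (7) with $\varepsilon=\varepsilon'=0$.

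**Case (a).** If $b'$ is mixed-phase, Steps 1–4 of Appendix B apply. Otherwise, after reversing both polynomials if necessary, all zeros of $B'$ lie outside the unit circle. Since the coefficient signs agree, Step 2 of Appendix B gives a set $F$ whose multiplier is negative either for both $B,B'$ or for both $B^*,B'^*$.

Use the pair $(I_{n_1},I_{n_2})$, with $F^{\circ h}$ prefixed on the corresponding side and with $\xi_1\ell>\xi_2\ell^*$. The right end dominates for $B$. The left end dominates for $B'$, because $\|H'_n\|_1$ is bounded while $\|H'^*_n\|_1\to\infty$. Choose $n_1$ good for $B$ and $n_2$ good for $B'^*$. Changing $h$ reverses exactly one of the signs of $Q(1)$ and $Q'(1)$, which contradicts (7).

**Case (b).** We first describe the two-block multiples of a polynomial.

**Lemma C.1.** *Let $B$ have simple nonzero zeros $z_1,\dots,z_d$, ordered by nondecreasing modulus, with equal moduli only for conjugates. Fix $1\le k<d$. For a sequence $m\to\infty$, let*
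$$P_m=U_m+z^mV_m,\qquad\deg U_m\le k,\quad\deg V_m\le d-k-1, \tag{11}$$
*be nonzero real multiples of $B$. Then $U_m,V_m\neq0$. Pass to a subsequence along which $U_m/\|U_m\|_1\to U$ and $V_m/\|V_m\|_1\to V$.*

*(i) If $|z_k|<|z_{k+1}|$, then $U$ is proportional to $\prod_{i\le k}(1-z/z_i)$.*

*(ii) If $\{z_k,z_{k+1}\}=\{\zeta,\bar\zeta\}$, then $U=\Gamma E$ and $V=cA$. Here $E,A$ are as in (4), $\Gamma=\gamma_0+\gamma_1z$ is real and nonzero, and $c\ne0$. The ratio $\|V_m\|_1/\|U_m\|_1$ is of exact order $|\zeta|^{-m}$. If $c>0$ and $\theta=\arg\zeta$, then*
$$\arg\Gamma(\zeta)=\psi_0+\lim m\theta\pmod{2\pi},\qquad\psi_0=\pi+\arg\frac{A(\zeta)}{E(\zeta)}. \tag{12}$$

*Proof.* Each block has degree less than $d$, so neither can vanish. At the zeros, $U_m(z_i)=-z_i^mV_m(z_i)$. Hence
$$U_m(z_i)V_m(z_j)=(z_i/z_j)^mV_m(z_i)U_m(z_j).$$
In the limit, $U(z_i)V(z_j)=0$ whenever $|z_i|<|z_j|$.

By its degree, $V$ is nonzero at some $z_j$ with $j>k$. This proves (i), and in case (ii) it gives $U=\Gamma E$. Since $\Gamma$ is real of degree at most one, $U(\zeta)\ne0$. So $V$ vanishes at $z_{k+2},\dots,z_d$, which gives $V=cA$. The remaining claims follow from $U_m(\zeta)=-\zeta^mV_m(\zeta)$. ∎

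Let $S$ be any set of $d+1$ nonnegative integers. Divisibility by $\hat B_T$ imposes $d$ linear conditions, so $\hat B_T$ has a nonzero multiple supported in $S$. Since $\hat\varepsilon_T=0$, Lemma II.1 applies to its quotient by $\hat B_T$, or to the negative of that quotient. Normalizing and passing to a limit gives
$$\text{nonzero multiples }P\text{ of }B\text{ and }P'\text{ of }B',\text{ supported in }S,\text{ with }p_jp'_j\ge0\text{ for all }j. \tag{13}$$
Property (13) is preserved if both polynomials are reversed. It is also preserved if the variable of either polynomial is scaled by a positive number.

Take $\zeta$ from Assumption 5(b), with $\theta=\arg\zeta\in(0,\pi)$, and let $\{\zeta,\bar\zeta\}=\{z_k,z_{k+1}\}$. We apply (13) to the supports in (11), choosing the common sign so that $c>0$. Write $U[j]$ for the coefficient of $z^j$ in $U$. Step 1 below uses an oscillation argument of the kind familiar for linear recurrences [17].

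**Step 1: the argument of $\zeta$.** Since $\theta/\pi$ is irrational, (12) shows that every direction of $(\gamma_0,\gamma_1)$ arises along some subsequence. The product $U[0]U[k]$ is a fixed nonzero multiple of $\gamma_0\gamma_1$, so it takes both signs. If $B'$ were in case (i), then $U'[0]U'[k]$ would have a fixed nonzero sign, contradicting (13).

So $B'$ is in case (ii), with a zero $\zeta'$ of argument $\theta'\in(0,\pi)$. Comparing $V[0]$ and $V'[0]$ gives $c'>0$. Until the end of Step 2, rescale the variables so that $|\zeta|=|\zeta'|=1$.

If $\arg\Gamma(\zeta)=\psi$, then $(\gamma_0,\gamma_1)$ is a positive multiple of $(\sin(\theta-\psi),\sin\psi)$. For any integer $n$, recurrence of rotations provides a sequence $m\to\infty$ with $(m\theta,m\theta')\to(n\theta,n\theta')$ modulo $2\pi$. The inequality $U[0]U'[0]\ge0$ then gives
$$f(n)=\sin(\theta-n\theta-\psi_0)\,\sin(\theta'-n\theta'-\psi'_0)\ge0\quad\text{for all }n.$$

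Suppose $\theta\ne\theta'$. Then $f$ is a sum of two sinusoids whose frequencies are nonzero modulo $2\pi$, so its partial sums are bounded. Thus $f(n)\to0$, and by recurrence $f\equiv0$. However, the first factor vanishes for at most one $n$, and the second never vanishes at two consecutive $n$. Hence $\theta=\theta'$. Density of the points $n\theta$, together with $f\ge0$, now gives $\psi_0=\psi_0'$ modulo $2\pi$.

**Step 2: the other zeros.** By Step 1 and (12), $\Gamma'$ is always a positive multiple of $\Gamma$. Therefore, for $1\le j<k$ and all real $\gamma_0,\gamma_1$,
$$\big(E[j]\gamma_0+E[j-1]\gamma_1\big)\big(E'[j]\gamma_0+E'[j-1]\gamma_1\big)\ge0 .$$
The two linear forms must be linearly dependent, so $E[j]E'[j-1]=E'[j]E[j-1]$. We have $E[0]=E'[0]=1$, and the coefficients of $E$ are nonzero. Induction gives $E=E'$.

The same argument for the reversed polynomials gives $A=A'$. Undoing the rescaling,
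$$B'(z)=aB(\lambda z)\quad\text{for some }a,\lambda>0,$$
where $a>0$ because $b_1b'_1>0$.

**Step 3: the radial scale.** Suppose $\lambda\ne1$. By regularity of $b$ and $b'$, neither 1 nor $\lambda$ is the modulus of a zero of $B$.

For large $m$, the multiple (11) is unique up to a scalar. Otherwise we could choose it with $V_m[0]=0$ for infinitely many $m$, contradicting $V=cA$. For $x\in\{1,\lambda\}$, Lemma C.1 gives
$$\frac{P_m(x)}{\|U_m\|_1}\to\Gamma(x)E(x)\quad\text{if }x<|\zeta|,\qquad\frac{P_m(x)}{x^m\|V_m\|_1}\to cA(x)\quad\text{if }x>|\zeta|.$$
If $\min\{1,\lambda\}<|\zeta|$, then varying the direction of $\Gamma$ shows that $P_m(1)P_m(\lambda)$ takes both signs for arbitrarily large $m$. Otherwise, apply the same argument to $B^*$ at the points 1 and $1/\lambda$, and reverse back.

In either case we obtain a set $S$ of size $d+1$ that supports a unique multiple $P=QB$, up to a scalar, with $Q(1)Q(\lambda)<0$. Choose its sign so that
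$$\kappa Q(1)<0<\kappa Q(\lambda).$$

Up to a scalar, $P(\lambda z)$ is the only multiple of $B'$ supported in $S$. Along a subsequence, we can therefore choose multiples $\hat Q_T\hat B_T$ supported in $S$ that converge to $P(\lambda z)$. Then $\hat Q_T(1)\to Q(\lambda)/a$, so Lemma II.1 applies to $\hat Q_T$ for large $T$.

By uniqueness and the sign conditions, the polynomial supplied by the lemma is a positive multiple of $Q$. Hence $\kappa Q(1)\ge0$, a contradiction. Thus $\lambda=1$ and $b'=b/\|b\|$. ∎

### D. Proof of Theorem III.2

Let $b\in\mathcal P$ and write $B=b_1\prod_l(1+f_lz)=b_1\sum_je_jz^j$. Then $f_l>0$ and $e_1=b_2/b_1<1$. For an input block of length $n$, let $K=(e_{t-s})$ be the $(n+d)\times n$ convolution matrix. We claim that the signs of all minors of $[K,\,-\mathbf 1]$ are the same for all $b\in\mathcal P$.

By Fact 3, each minor of $K$ is a polynomial in the $f_l$ with nonnegative coefficients. So it is either always zero or always positive. This is the classical total positivity of such filters [18].

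Now take a minor that uses the last column, with rows $t_0<\dots<t_k$ and other columns $s_1<\dots<s_k$. Up to a fixed sign, it equals $\sum_{i=0}^k(-1)^i\Delta_i$, where $\Delta_i\ge0$ is the minor of $K$ that omits row $t_i$. Let $i_0\in\{0,\dots,k\}$ be the largest index such that $t_{i-1}\ge s_i$ for all $1\le i\le i_0$. If $j>i_0$, then $\Delta_j=0$, because path $i_0+1$ would have to end below its start.

Let $1\le i\le i_0$ and $g=t_i-t_{i-1}$. In a family of paths counted by $\Delta_{i-1}$, replace the last $g$ rises of path $i$ by stays. This caps the path at height $t_{i-1}$. It remains below path $i+1$, and above path $i-1$, which ends at $t_{i-2}$ (where these paths exist). The result is therefore a family counted by $\Delta_i$. The original family can be recovered from it and the $g$ altered stages. Hence
$$\Delta_{i-1}\le e_g\Delta_i\le e_1^g\Delta_i\le e_1\Delta_i .$$
The alternating sum is thus zero if $\Delta_{i_0}=0$, and otherwise has the sign $(-1)^{i_0}$. This proves the claim.

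Call a block $v\in\mathbb R^n$ *strict* for $b$ if no entry of $(v,\,b_1Kv-\kappa\mathbf 1)$ is zero. Strict blocks are dense. Apply Fact 2 to the vector $(b_1v,\kappa)$ and rescale by a positive number. Since the offsets have the same sign, every strict block for $b$ has a partner block for $\tilde b$ with the same input and output signs. The same holds with the two systems exchanged.

Pad both blocks of such a pair with $d$ entries equal to $\delta>0$ on each side. Choose $\delta$ so small that the output signs of the two blocks are unchanged, and that $\delta\|B\|_1<|\kappa|$ and $\delta\|\tilde B\|_1<|\tilde\kappa|$. When padded blocks are concatenated, each output involves either one block and its own padding, or padding alone. In the second case its bit is $-\operatorname{sgn}\kappa$ for both systems.

Finally, take a countable list of such pairs that contains, for every $n$ and for each of the two systems, a dense set of strict blocks of length $n$. Concatenate the padded blocks and add $c_u$. The two resulting inputs satisfy Assumption 2, no sample equals its threshold, and the two records of bits coincide. ∎

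## References

[1] L. Y. Wang, J.-F. Zhang, and G. G. Yin, "System identification using binary sensors," *IEEE Trans. Autom. Control*, vol. 48, no. 11, pp. 1892–1907, 2003.

[2] M. Casini, A. Garulli, and A. Vicino, "Input design in worst-case system identification using binary sensors," *IEEE Trans. Autom. Control*, vol. 56, no. 5, pp. 1186–1191, 2011.

[3] J. Guo, Y. Wang, W. Xue, Y. Zhao, and J.-F. Zhang, "Binary identification of FIR systems under nonstationary noise with unknown distributions," arXiv:2612.39257, 2026.

[4] V. Krishnamurthy, "Estimation of quantized linear errors-in-variables models," *Automatica*, vol. 31, no. 10, pp. 1459–1464, 1995.

[5] K. You, E. Weyer, and G. Nair, "Identification of a gain system with binary input and output measurements," in *Proc. IEEE Conf. Decision and Control*, 2015, pp. 2453–2458.

[6] Y. Lian, Z. Luo, E. Weyer, and G. N. Nair, "Parameter estimation with binary observations of input and output signals," in *Proc. AUCC*, 2016, pp. 226–231.

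[7] A. S. Leong, E. Weyer, and G. N. Nair, "Identification of FIR systems with binary input and output observations," arXiv:1809.06908, 2018. A version appeared in *IEEE Trans. Autom. Control*, vol. 66, pp. 1190–1198, 2021.

[8] S. Dirksen, J. Maly, and H. Rauhut, "Covariance estimation under one-bit quantization," *Ann. Statist.*, vol. 50, no. 6, 2022.

[9] D. Hill and M. Slawski, "Linear regression from 1-bit quantized data," arXiv:2603.28989, 2026.

[10] V. Cerone, D. Piga, and D. Regruto, "Fixed-order FIR approximation of linear systems from quantized input and output data," *Systems and Control Letters*, vol. 62, pp. 1136–1142, 2013.

[11] M. Casini, A. Garulli, and A. Vicino, "Feasible parameter set approximation for linear models with bounded uncertain regressors," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[12] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

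[13] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

[14] I. Gessel and G. Viennot, "Binomial determinants, paths, and hook length formulae," *Adv. Math.*, vol. 58, pp. 300–321, 1985.

[15] D. H. Krantz, R. D. Luce, P. Suppes, and A. Tversky, *Foundations of Measurement*, vol. I. Academic Press, 1971.

[16] W. T. Tutte, "A homotopy theorem for matroids, I, II," *Trans. Amer. Math. Soc.*, vol. 88, pp. 144–174, 1958.

[17] J. P. Bell and S. Gerhold, "On the positivity set of a linear recurrence sequence," *Israel J. Math.*, vol. 157, pp. 333–345, 2007.

[18] M. Aissen, I. J. Schoenberg, and A. M. Whitney, "On the generating functions of totally positive sequences I," *J. Analyse Math.*, vol. 2, pp. 93–103, 1952.
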